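# A Dichotomy for the Similarity Control Problem with Required Events and Local Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known general test for the similarity control problem with required events takes exponential time. This paper fixes the specification and determines when this cost can be avoided. All automata are finite, and the specification is assumed to be local: it has one initial state and self-loops on two uncontrollable, non-required events that it does not constrain. A hierarchy of $k$-ary simulations is introduced. For every local specification, either one level of this hierarchy decides solvability for all plants, or solvability cannot be decided in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. If all constrained events are required, the second case is PSPACE-hard. In the first case, a supervisor can be run in polynomial time per event. Moreover, either one finite supervisor serves all solvable plants, or some plants need exponentially many supervisor states, and it is decidable which of these two alternatives holds.

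## 1 Introduction

Supervisory control theory [13] studies how a supervisor can restrict a discrete event system, the plant, so that it meets a specification. When plant and specification are nondeterministic automata, the difficulty of this task depends on the behavioral relation used to compare them.

For simulation, solvability is characterized by a relation between single states of the plant and the specification, which can be computed in polynomial time [12]. For bisimilarity [17], the known general tests take at least exponential time [15], although a polynomial test exists for deterministic specifications [14].

Wang, Zhu, van Glabbeek, Zhang and Li [16] treat both problems in one framework. They designate certain events as required and compare the supervised system with the specification by covariant-contravariant simulation [5]. Their solvability condition involves families of sets of state pairs and leads to an exponential algorithm. They also examine the conjecture that an ordinary binary relation, a $\Sigma_{ucr}$-simulation, would suffice. They prove it for deterministic automata and refute it in general. This raises the question of which specifications allow the subset construction to be avoided, and what should replace it.

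Two small specifications show that the answer is delicate. Let $u,v$ be uncontrollable and not required, and let $c,c_1,\dots,c_m$ be controllable and required:

$$R_m:\qquad z_0\xrightarrow{u}z_i\xrightarrow{c_i}z_\bot\qquad(1\le i\le m),$$

$$R_\infty:\qquad z_0\xrightarrow{u}z_1\xrightarrow{u}z_3\xrightarrow{c}z_4,\qquad z_1\xrightarrow{v}z_4,\qquad z_0\xrightarrow{u}z_2\xrightarrow{u}z_4 .$$

The first demands that exactly one of $m$ options be offered after a request. The second demands that the system settle one step in advance whether it will offer $c$. As usual, the plant may also have events that the specification does not constrain, and these are added to it as self-loops. With two such uncontrollable events, solvability turns out to be polynomial for every fixed $R_m$ and PSPACE-hard for $R_\infty$.

This paper considers all *local* specifications, meaning those with one initial state and at least two such self-looped events. Classifying a problem by its fixed target is familiar from constraint satisfaction [6], and the result closest in spirit is the dichotomy of Cuvelier and Morvan for automatic structures [2]. We know of no such classification in supervisory control. For a fixed local specification and finite plants, the contributions are as follows.

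(1) The $\Sigma_{ucr}$-simulation is made the first level of a hierarchy of $k$-ary simulations. Unless $\mathrm{FPT}=\mathrm{W}[1]$, solvability is decidable in polynomial time if and only if some level characterizes it (Theorem 1). Under this assumption, the $k$-ary form of the conjecture in [16] therefore holds exactly for the tractable specifications.

(2) If all events other than the self-looped ones are required, as in bisimilarity control, the problem is either polynomial or PSPACE-hard (Theorem 2).

(3) If some level characterizes solvability, every solvable plant has a supervisor whose transitions are computable in polynomial time (Theorem 3).

(4) The worst-case number of supervisor states is either constant or exponential in the size of the plant, and it is decidable which (Theorem 4).

Section 2 contains preliminaries. Section 3 formulates the problem and introduces $k$-ary simulations and cores. Section 4 proves the tractability condition, and Section 5 treats synthesis. Section 6 discusses related problems, and Section 7 concludes.

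## 2 Preliminaries

An automaton $G=(X,\Sigma,\longrightarrow,X_0)$ has a finite state set $X$, a finite event set $\Sigma$, transitions ${\longrightarrow}\subseteq X\times\Sigma\times X$ and a nonempty set $X_0$ of initial states. The sets $\Sigma_{uc},\Sigma_r\subseteq\Sigma$ consist of the uncontrollable and the required events, and they may overlap. In the composition $S\|G$, we have $(y,x)\xrightarrow{\sigma}(y',x')$ iff $y\xrightarrow{\sigma}y'$ and $x\xrightarrow{\sigma}x'$. Relations are composed from left to right, and $id_A$ is the identity on $A$.

**Definition 1.** A relation $\Phi$ between states is a *cc-simulation* if the following hold for all $(p,q)\in\Phi$.

- (forward) Each $p\xrightarrow{\sigma}p'$ is matched by some $q\xrightarrow{\sigma}q'$ with $(p',q')\in\Phi$.
- (backward) Each $q\xrightarrow{\sigma}q'$ with $\sigma\in\Sigma_r$ is matched by some $p\xrightarrow{\sigma}p'$ with $(p',q')\in\Phi$.

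The largest cc-simulation is written $\sqsubseteq$. It is a preorder, and $p\sqsubseteq q$ implies $(y,p)\sqsubseteq(y,q)$. Its approximants are defined as usual: $\sqsubseteq_0$ is total, and $p\sqsubseteq_{j+1}q$ if both conditions hold with $\sqsubseteq_j$ in place of $\Phi$.

**Definition 2.** An event in $\Sigma_{uc}\setminus\Sigma_r$ is *idle* in a specification if it labels a self-loop at every state and no other transition. A specification is *local* if it has one initial state and at least two idle events.

**Convention:** From now on, $R=(Z,\Sigma,\longrightarrow,\{z_0\})$ is a fixed local specification, $N=|Z|$, and $0,1$ are idle events. Plants are arbitrary automata over $\Sigma$. Constants and polynomial bounds may depend on $R$.

Following [16], a supervisor $S$ is a *solution* for $G$ if two conditions hold. First, it disables no uncontrollable event of $G$ at a reachable state of $S\|G$. Second, $p\sqsubseteq z_0$ for every initial state $p$ of $S\|G$. The plant is *solvable* if it has a solution.

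Adding self-loops for the missing uncontrollable events to a solution does not change the reachable part of $S\|G$. Hence we assume that every state of a supervisor enables all uncontrollable events.

**Definition 3.** Let $W,W'\subseteq X\times Z$ and $\sigma\in\Sigma$.

(1) A supervisor state $y$ *realizes* $W$ if $(y,x)\sqsubseteq z$ for all $(x,z)\in W$. The set $W$ is *feasible* if some state of some supervisor realizes it.

(2) A *$\sigma$-move* of $W$ is a triple $(x,z,x')$ with $(x,z)\in W$ and $x\xrightarrow{\sigma}x'$. The set $W'$ *matches* it if $(x',z')\in W'$ for some $z\xrightarrow{\sigma}z'$.

(3) If $\sigma\in\Sigma_{uc}$, the symbol $*$ is a *$\sigma$-challenge* of $W$. If $\sigma\in\Sigma_r$, so is each triple $\langle x,z,z'\rangle$ with $(x,z)\in W$ and $z\xrightarrow{\sigma}z'$. A *witness* for this triple in $W'$ is a $\sigma$-successor $x'$ of $x$ with $(x',z')\in W'$.

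(4) The set $W'$ *answers* a $\sigma$-challenge if it matches all $\sigma$-moves of $W$ and, when the challenge is a triple, has a witness for it.

Subsets of feasible sets are feasible. Feasibility of $W$ depends only on the part of the plant reachable from its states.

We also use $R$ itself as a plant, so a relation $e\subseteq Z\times Z$ may be feasible. For instance, the supervisor that enables everything realizes $id_Z$.

The first three parts of the next lemma restate the solvability condition of [16].

**Lemma 1.**

(1) $G$ is solvable iff $X_0\times\{z_0\}$ is feasible.

(2) Let every state $y$ of an automaton carry a set $W_y$. Suppose that $W_{y'}$ matches all $\sigma$-moves of $W_y$ whenever $y\xrightarrow{\sigma}y'$, and that each $\sigma$-challenge of $W_y$ is answered by some such $W_{y'}$. Then the automaton is a supervisor, and each $y$ realizes $W_y$.

(3) Every challenge of a feasible set has a feasible answer. Conversely, suppose that every challenge of every member of a family $E$ has an answer that is feasible or belongs to $E$. Then all members of $E$ are feasible.

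(4) If for every $j$ some supervisor state $y_j$ satisfies $(y_j,x)\sqsubseteq_j z$ for all $(x,z)\in W$, then $W$ is feasible.

(5) If $y$ realizes $W$ and $y'$ realizes $e\subseteq Z\times Z$, then $(y',y)$ realizes $W\circ e$.

*Proof.* Part (1) is immediate. In (2), the challenges $*$ ensure that all uncontrollable events are enabled, and $\{((y,x),z):(x,z)\in W_y\}$ is a cc-simulation.

(3) If $y$ realizes $W$, each $\sigma$-challenge is answered by $\{(x',z'):(y',x')\sqsubseteq z'\}$ for a suitable $\sigma$-successor $y'$ of $y$. For the converse, add all feasible sets to $E$ and take its members as states. Put $W\xrightarrow{\sigma}W'$ iff $W'$ matches all $\sigma$-moves of $W$, and apply (2).

(4) Given a challenge, each $y_{j+1}$ has a successor $y'$ such that $\{(x',z'):(y',x')\sqsubseteq_j z'\}$ answers it. One of these answers occurs for infinitely many $j$, so it again satisfies the hypothesis of (4). Now apply (3).

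(5) If $(x,a)\in W$ and $(a,z)\in e$, then $(y',(y,x))\sqsubseteq(y',a)\sqsubseteq z$. ∎

In particular, feasibility is decidable, and $2^{N|X|}$ supervisor states always suffice. The following rule for composing answers is immediate from Definition 3.

**Observation 1.** Let $(x,a)\in W$ and $(a,z)\in e$, and fix $\sigma$.

- If $W'$ matches $(x,a,x')$ and $e'$ matches all $\sigma$-moves of $e$, then $W'\circ e'$ matches $(x,z,x')$.
- If $a'$ is a witness for $\langle a,z,z'\rangle$ in $e'$, and $x'$ is a witness for $\langle x,a,a'\rangle$ in $W'$, then $x'$ is a witness for $\langle x,z,z'\rangle$ in $W'\circ e'$.

Several constructions extend a plant by a copy of $R$ and some new states. A new state *imitates* an existing state on $\sigma$ if it has the same $\sigma$-successors. If $p$ imitates $z$ on $\sigma$ for every $(p,z)\in W$, then $id_Z$ answers all $\sigma$-challenges of $W$.

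## 3 The Control Problem for a Fixed Specification

This section formulates the problem and introduces a hierarchy of polynomial tests for it. It then isolates the sets of specification states on which the complexity depends.

**Problem Formulation.** The problem $\mathrm{Ctrl}(R)$ is to decide whether a given plant $G$ is solvable.

**Definition 4.** Let $k\ge1$. A family $E$ of subsets of $X\times Z$, each of size at most $k$, is a *$k$-ary simulation* if the following hold for all $W\in E$ and $\sigma\in\Sigma$.

(a) If $\sigma\in\Sigma_{uc}$, every set of at most $k$ $\sigma$-moves of $W$ is matched by some $W'\in E$.

(b) For each $\sigma$-challenge $\langle x,z,z'\rangle$ of $W$, there is a $\sigma$-successor $x'$ of $x$ such that every set of at most $k-1$ $\sigma$-moves of $W$ is matched by some $W'\in E$ containing $(x',z')$.

A set is *$k$-feasible* if each of its subsets of size at most $k$ belongs to a $k$-ary simulation. We write $G\sqsubseteq^k R$ if $X_0\times\{z_0\}$ is $k$-feasible. The *width* of $R$ is the least $k$ such that every plant with $G\sqsubseteq^k R$ is solvable, and is infinite if no such $k$ exists.

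There is a largest $k$-ary simulation, and it is closed under subsets. For fixed $k$, it is computed in time $|X|^{O(k)}$ by repeatedly deleting sets that violate (a) or (b).

Cutting answers down to $k$ pairs shows that feasible sets are $k$-feasible. For a given plant, the converse holds once $k$ exceeds the total number of pairs and moves. The relation $\sqsubseteq^1$ is the $\Sigma_{ucr}$-simulation preorder of [16].

**Lemma 2.** If $W$ is $k$-feasible and $e\subseteq Z\times Z$ is feasible, then $W\circ e$ is $k$-feasible.

*Proof.* Consider all sets $U$ of size at most $k$ that are contained in some such composition. Fixing one intermediate state for each pair of $U$, we may assume $|W|\le k$. Each move of $U$ then determines one move of $W$. By Observation 1, clauses (a) and (b) for $U$ follow from those for $W$ and from the feasible answers for $e$. Thus these sets $U$ form a $k$-ary simulation. ∎

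A complicated part of $R$ is harmless if a supervisor can always avoid it. To find the unavoidable parts, we study how $R$ can be controlled against itself.

Fix $A\subseteq Z$ and an event $\sigma$ such that the set $I$ of $\sigma$-challenges of $id_A$ is nonempty. Abbreviate $\langle z,z,z'\rangle$ to $\langle z,z'\rangle$, and let $B$ be the set of $\sigma$-successors of states in $A$.

**Definition 5.** A *response* $\mathbf g$ consists of a map $\varphi_{\mathbf g}:I\to I$ and feasible relations $g_i\subseteq B\times B$, for $i\in I$, such that:

- each $g_i$ matches all $\sigma$-moves of $id_A$;
- $\varphi_{\mathbf g}(*)=*$ if $*\in I$;
- if $i=\langle z,z'\rangle$, then $\varphi_{\mathbf g}(i)=\langle z,z''\rangle$ for some $z''$ with $(z'',z')\in g_i$.

By Lemma 1(5) and Observation 1, the responses form a finite monoid $M$ under the product

$$(\mathbf{gh})_i=g_{\varphi_{\mathbf h}(i)}\circ h_i,\qquad \varphi_{\mathbf{gh}}(i)=\varphi_{\mathbf g}(\varphi_{\mathbf h}(i)).$$

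Choose $\mathbf a$ such that $\mathbf aM$ is minimal under inclusion, and let $\mathbf e$ be an idempotent power of $\mathbf a$. For every $\mathbf g$, minimality gives $\mathbf{eg}M=\mathbf aM$, and this set contains $\mathbf e$. Hence

$$\text{for every }\mathbf g\in M\text{ there is }\mathbf h\in M\text{ with }\mathbf{egh}=\mathbf e. \tag{1}$$

One such $\mathbf e$ is fixed for each pair $(A,\sigma)$.

**Definition 6.** For $i\in I$, put $A_i=\{z:(z,z)\in e_{\varphi_{\mathbf e}(i)}\}$. The *cores* of $R$ form the smallest family that contains $\{z_0\}$ and, with each $A$, the sets $A_i$ for all $\sigma$ and $i$.

The cores are computable from $R$. The next lemma shows that answers can always be routed through them.

**Lemma 3.** (1) For each $i\in I$, there are feasible relations $d_i\subseteq Z\times A_i$ and $f_i\subseteq A_i\times Z$ with $e_i=d_i\circ f_i$.

(2) Let $W\subseteq X\times A$. If $W'$ matches a $\sigma$-move of $W$, so does every $W'\circ e_i$. Moreover, let $i=\langle z,z'\rangle$ and $\varphi_{\mathbf e}(i)=\langle z,z''\rangle$. Then a witness for $\langle x,z,z''\rangle$ in $W'$ is a witness for $\langle x,z,z'\rangle$ in $W'\circ e_i$.

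*Proof.* Let $r=\varphi_{\mathbf e}(i)$. Idempotence gives $\varphi_{\mathbf e}(r)=r$, $e_i=e_r\circ e_i$ and $e_r=e_r\circ e_r$. So each pair in $e_r$ is joined by an $e_r$-path with $N+1$ inner vertices. One inner vertex repeats, and it belongs to $A_i$ by transitivity. Therefore $e_r=e_r\circ id_{A_i}\circ e_r$, and we take $d_i=e_r\circ id_{A_i}$ and $f_i=id_{A_i}\circ e_i$.

Part (2) is Observation 1 applied to $W\circ id_A$. ∎

Conversely, a plant can force any supervisor to deal with a prescribed core.

**Lemma 4.** There is a constant $C$ with the following property. Given a plant $G$, a core $A$ and $V\subseteq X\times A$, one can construct in polynomial time a plant $G[V]$ with at most $|X|+C$ states such that:

(1) if $V$ is $k$-feasible, then $G[V]\sqsubseteq^kR$;

(2) if $G[V]$ has a solution with $s$ states, then $V$ is realized in a supervisor with at most $Cs$ states.

In particular, $G[V]$ is solvable iff $V$ is feasible.

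*Proof.* The last assertion follows by taking $k$ large in (1).

For $A=\{z_0\}$, use the first components of $V$ as initial states, or use the plant $R$ if $V$ is empty. By induction on the generation of cores, it suffices to turn a set $V\subseteq X\times A_i$ into a set $\hat V$ with second components in $A$.

List the sets $V\circ e_j$, for $j\in I$, as $V_1,\dots,V_m$. Add to $G$ a copy of $R$, states $\hat z$ for $z\in A$, and states $[z,l]$ for $z\in B$ and $1\le l\le m$. Put $[z,m+1]=z$ and add the transitions

$$\hat z\xrightarrow{\sigma}[z',1]\ \text{ if }z\xrightarrow{\sigma}z',\qquad [z,l]\xrightarrow{1}[z,l+1],\qquad [z,l]\xrightarrow{0}x\ \text{ if }(x,z)\in V_l .$$

The state $\hat z$ imitates $z$ on events other than $\sigma$, and $[z,l]$ imitates $z$ on events other than $0,1$. Let $\hat V=\{(\hat z,z):z\in A\}$.

Suppose that $V$ is $k$-feasible. Then so is each $V_l$, by Lemma 2. Add to the largest $k$-ary simulation all subsets of size at most $k$ of $\hat V$ and of each set $\{([z,l],z):z\in B\}$. The $0$-moves from the states $[z,l]$ are matched in $V_l$. All other new moves and witnesses are handled by copying the transitions of $R$. The result is a $k$-ary simulation, so $\hat V$ is $k$-feasible.

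Suppose that $y$ realizes $\hat V$. For each $j\in I$, choose a $\sigma$-successor $y_j$ that realizes an answer to the corresponding challenge of $\hat V$, and put

$$g_j=\{(z,z')\in B\times B:(y_j,[z,1])\sqsubseteq z'\}.$$

Since $0$ and $1$ are idle, a $1^m$-successor of $y_j$ realizes $g_j$, and a $1^{l-1}0$-successor realizes $V_l\circ g_j$. Hence the $g_j$ and the chosen witnesses form a response $\mathbf g$.

Take $\mathbf h$ from equation (1), and let $r=\varphi_{\mathbf e}(i)$. Then $e_r=e_{j'}\circ g_j\circ h_r$ for some $j,j'\in I$. As $id_{A_i}\subseteq e_r$, we obtain

$$V\subseteq V\circ e_r=(V\circ e_{j'}\circ g_j)\circ h_r .$$

The set in parentheses is realized in the given supervisor, and $h_r$ is realized in one of finitely many fixed supervisors. By Lemma 1(5), $V$ is realized in their product. ∎

**Definition 7.** A *conflict* is a minimal infeasible set $V\subseteq X\times A$, where the plant is arbitrary and $A$ is a core. Let $\eta$ be the least positive integer that bounds the sizes of all conflicts, or $\infty$ if there is none.

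An *$m$-fold conflict* is a tuple of sets $W_1,\dots,W_m\subseteq X\times A$, with $A$ a core, whose union is infeasible while the union of any $m-1$ of them is feasible.

Partitioning a conflict into $m$ nonempty parts gives an $m$-fold conflict.

## 4 A Necessary and Sufficient Condition for Tractability

This section shows that $\eta$ governs the complexity of $\mathrm{Ctrl}(R)$. We begin with the lower bound: a large conflict lets the plant test many automata for a common word.

**Lemma 5.** Given an $m$-fold conflict and nondeterministic word automata $D_1,\dots,D_m$ over $\{0,1\}$, one can construct in polynomial time a plant that is solvable iff $\bigcap_iL(D_i)=\emptyset$.

*Proof.* For each $i$, each pair $\pi=(x,z)\in W_i$ and each state $q$ of $D_i$, add states $[i,\pi,q]$ and $[i,\pi,q]'$. They imitate $z$ on events other than $0,1$. Their remaining transitions are

$$[i,\pi,q]\xrightarrow{0}[i,\pi,q]',\qquad [i,\pi,q]'\xrightarrow{a}[i,\pi,q']\ \text{ if }q\xrightarrow{a}q',\qquad [i,\pi,q]\xrightarrow{1}x\ \text{ if $q$ is accepting}.$$

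For a word $w$, let $U_w$ consist of the pairs $([i,\pi,q],z)$ such that $q$ is reachable by $w$ in $D_i$.

If $y$ realizes $U_\varepsilon$ and $w=a_1\cdots a_n$, then every $0a_1\cdots0a_n1$-successor of $y$ realizes $\bigcup\{W_i:w\in L(D_i)\}$. Hence no word is accepted by all the $D_i$.

Conversely, suppose that there is no common word, and consider the sets $U_w$ and their primed versions. Each of their challenges is answered by another such set, by $id_Z$, or by a union of at most $m-1$ of the $W_i$. So $U_\varepsilon$ is feasible by Lemma 1(3).

The required plant is $G[U_\varepsilon]$ from Lemma 4. ∎

For the upper bound, assume $\eta<\infty$. Small conflicts do not immediately make a $k$-ary test exact, because refuting a small set may pass through large sets. An induction on depth is needed. The plant cannot simply be cut off at a finite depth, since required transitions may have to continue forever. We therefore treat the required transitions first.

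Let $\approx$ denote bisimilarity with respect to required events only, and let $\approx_j$ be its $j$-step approximant. These equivalences are preserved by composition. A *type* is a class of $\approx_N$. Over all automata there are finitely many types, say $K$.

On $Z$, the chain of approximants stabilizes within $N-1$ steps, so $\approx_{N-1}$ equals $\approx$ there. Call a state *good* if it has the type of a state in $Z$. The following is a standard principle, see [9].

**Observation 2.** If $p\approx_Nz$ and all states reachable from $p$ by at most $j$ required events are good, then $p\approx_jz$. If $p\approx z$, then all states reachable from $p$ by required events are good.

*Proof.* The second assertion is clear. For the first, use induction on $j$. The successors $p'$ of $p$ and $z'$ of $z$ under a required event can be matched so that $p'\approx_{N-1}z'$. Since $p'$ is good, $p'\approx_N\tilde z$ for some $\tilde z\in Z$. Then $\tilde z\approx z'$, so $p'\approx_Nz'$, and the induction hypothesis applies. ∎

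**Observation 3.** Let $k\ge2$, and let $\{(x_1,z_1),(x_2,z_2)\}$ be $k$-feasible. If $x_1\approx_jx_2$, then $z_1\approx_jz_2$. In particular, $z_1\approx z_2$ whenever $x_1$ and $x_2$ have the same type.

*Proof.* Use induction on $j$. Given a required transition $z_1\xrightarrow{\sigma}z_1'$, take the state $x_1'$ supplied by clause (b). Choose $x_2\xrightarrow{\sigma}x_2'$ with $x_2'\approx_{j-1}x_1'$. Clause (b), applied to the move $(x_2,z_2,x_2')$, gives $z_2\xrightarrow{\sigma}z_2'$ such that $\{(x_1',z_1'),(x_2',z_2')\}$ is $k$-feasible. Hence $z_1'\approx_{j-1}z_2'$. The other direction is symmetric. ∎

In the next two lemmas, put

$$b=\eta+K,\qquad s=\eta b,\qquad k=s(NK+1)+1,$$

and let $G^0$ be $G$ with all non-required transitions deleted. The first lemma decomposes $G^0$ into thin plants, each of which a $k$-ary simulation can follow completely.

**Lemma 6.** Let $\eta<\infty$ and let $A$ be a core. If $W\subseteq X\times A$ is $k$-feasible in $G$, then $W$ is feasible in $G^0$.

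*Proof.* An infeasible subset of $X\times A$ contains a conflict, so we may assume $1\le|W|\le\eta$. Let $X_W$ be the set of first components of $W$.

A *selection* is a map $T$ from $\Sigma_r^*$ to subsets of $X$, computed by a finite deterministic automaton, with the following properties:

- $T(\varepsilon)=X_W$;
- $T(w\sigma)$ consists of $\sigma$-successors of states in $T(w)$, and contains a state of every type that occurs among all these successors.

Its *size* is $\max_w|T(w)|$. Finite unions of selections are selections.

If $x$ is reachable from $X_W$ by $w$, then $x\in T(w)$ for some selection of size at most $b$. Indeed, keep one state of each type by a fixed rule, and also keep the states along one path to $x$.

Say that a supervisor state $y$ *serves* $T$ if $(y,x)\approx_Nz$ for all $(x,z)\in W$, and $(y',x')$ is good whenever $y\xrightarrow{w}y'$ and $x'\in T(w)$. A state serves a union of selections iff it serves each of them.

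Define a finite plant $G_T$ with states $[w,x]$ for $x\in T(w)$, where words are identified if they reach the same state of the automaton computing $T$. For $\sigma\in\Sigma_r$, put

$$[w,x]\xrightarrow{\sigma}[w\sigma,x']\quad\text{iff}\quad x'\text{ has the type of a $\sigma$-successor of }x .$$

Induction on $j\le N$ gives $[w,x]\approx_jx$. Moreover, $[w,x]$ is reachable by $w$ from some $[\varepsilon,x_0]$. Since $G_T$ has only required transitions, Observation 2 shows that $y$ serves $T$ iff it realizes

$$W_T=\{([\varepsilon,x],z):(x,z)\in W\}.$$

**Claim.** If $T$ has size at most $s$, then $W_T$ is feasible.

For each $w$ and each $k$-feasible $V$ whose set of first components is $T(w)$, put

$$\bar V=\{([w,x],\tilde z):(x,z)\in V\text{ for some }z\approx\tilde z\}.$$

Note that $|V|\le sN\le k$ and $W_T\subseteq\bar W$. We apply Lemma 1(3) to the sets $\bar V$. Challenges on non-required events are answered by $\emptyset$, so let $\sigma\in\Sigma_r$.

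For each pair $(x,z)\in V$, choose one $\sigma$-move for each type of $\sigma$-successor of $x$. Also choose one move leading to each state of $T(w\sigma)$. These are at most $sNK+s=k-1$ moves.

For the challenge $*$, clause (a) gives a $k$-feasible set $V'$ that matches them. For a challenge $\langle[w,x],\tilde z,\tilde z'\rangle$, take $(x,z)\in V$ with $z\approx\tilde z$, and take $z\xrightarrow{\sigma}z'$ with $z'\approx\tilde z'$. Clause (b) then gives such a set $V'$ with a witness for $\langle x,z,z'\rangle$.

Let $V''$ be the restriction of $V'$ to $T(w\sigma)$. Its set of first components is $T(w\sigma)$. By Observation 3, plant states of the same type have $\approx$-equivalent partners in $V'$. Thus

$$(x'',z'')\in V',\quad x'\in T(w\sigma),\quad x'\approx_Nx'',\quad \tilde z''\approx z''\quad\Longrightarrow\quad([w\sigma,x'],\tilde z'')\in\overline{V''}.$$

Every move of $\bar V$ leads to a state whose type is that of a chosen move from the corresponding pair of $V$. So $\overline{V''}$ matches it. The witness, if there is one, has a representative of its type in $T(w\sigma)$, and this gives a witness in $\overline{V''}$. The claim follows.

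Now fix $j$. Choose selections $T_1,\dots,T_m$ of size at most $b$ that together contain, at each word $w$ with $|w|\le j$, all states reachable from $X_W$ by $w$. Consider $\bigcup_lW_{T_l}$ in the disjoint union of the plants $G_{T_l}$.

Any subset with at most $\eta$ pairs involves at most $\eta$ selections. Their union has size at most $s$, so one supervisor state serves all of them, by the claim. Hence $\bigcup_lW_{T_l}$ contains no conflict and is feasible.

A state $y$ that realizes it serves every $T_l$. By Observation 2, $(y,x)\approx_jz$ for all $(x,z)\in W$, which gives $(y,x)\sqsubseteq_jz$ over $G^0$. Lemma 1(4) completes the proof. ∎

The other transitions are now restored one level at a time.

**Lemma 7.** Let $\eta<\infty$ and let $A$ be a core. Every $k$-feasible set $W\subseteq X\times A$ is feasible.

*Proof.* Take copies $x^t$ of the plant states for $t\ge0$. Level $0$ is a copy of $G^0$, and $x^{t+1}\xrightarrow{\sigma}x'^{\,t}$ iff $x\xrightarrow{\sigma}x'$. Only finitely many levels are used at a time. Put $W^t=\{(x^t,z):(x,z)\in W\}$.

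The states $x^t$ and $x$ have the same unfolding to depth $t$. By Lemma 1(4), it therefore suffices to show that every $W^t$ is feasible. We use induction on $t$, for all cores and all $W$ simultaneously. The case $t=0$ is Lemma 6.

For the step, we may again assume $|W|\le\eta$. Fix an event $\sigma$ on which $W$ has a challenge, and let $\mathbf e$ be the response fixed for $(A,\sigma)$. For every $k$-feasible $V$, the set

$$(V\circ e_i)^t=(V\circ d_i)^t\circ f_i$$

is feasible, by Lemma 2, the induction hypothesis and Lemma 1(5). Together with Lemma 3(2), this yields:

(†) Clauses (a) and (b) hold for $W$ and $\sigma$ with the condition "$W'\in E$" replaced by "$(W')^t$ is feasible".

Let $\omega(x,z,z')$ be the witness that (†) supplies for the challenge $\langle x,z,z'\rangle$. For each $\sigma$-move $\mu=(x,z,x')$ of $W$, add a state $p_\mu$. Its $\sigma$-successors are $x'^{\,t}$ and the states $\omega(x,z,z')^t$ for all $\sigma$-challenges $\langle x,z,z'\rangle$. On other events it imitates $z$. Let $P$ consist of all the pairs $(p_\mu,z)$.

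A subset of $P$ with at most $\eta$ pairs has at most $\eta(N+1)\le k-1$ $\sigma$-moves, each corresponding to a move of $W$. So (†) gives feasible answers to its $\sigma$-challenges, and $id_Z$ answers the others. Thus $P$ contains no conflict and is feasible.

Any answer to a $\sigma$-challenge of $P$ matches all $\sigma$-moves of $W^{t+1}$. This settles the challenge $*$. For a challenge $\langle x^{t+1},z,z'\rangle$, take $\mu=(x,z,\omega(x,z,z'))$ and a feasible answer to $\langle p_\mu,z,z'\rangle$. Its witness is also a $\sigma$-successor of $x^{t+1}$.

Hence every challenge of $W^{t+1}$ has a feasible answer, and Lemma 1(3) applies. ∎

We can now prove the main result. Recall that $\mathrm{FPT}\ne\mathrm{W}[1]$ means that no algorithm decides whether a graph $H$ has a clique of size $\ell$ in time $f(\ell)|H|^{O(1)}$ with $f$ computable. This assumption follows from the exponential time hypothesis [3].

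**Theorem 1.** A local specification $R$ has finite width iff its conflicts have bounded size. If its width is finite, then $\mathrm{Ctrl}(R)$ is decidable in polynomial time. If its width is infinite, then $\mathrm{Ctrl}(R)$ is not decidable in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$.

*Proof.* If $\eta<\infty$, Lemma 7 with $A=\{z_0\}$ shows that the width is finite. Conversely, for any $k$, a conflict $V$ with more than $k$ pairs is $k$-feasible. By Lemma 4, $G[V]\sqsubseteq^kR$ although $G[V]$ is unsolvable. So the width is at least $\eta$.

If the width is $k<\infty$, computing $\sqsubseteq^k$ decides $\mathrm{Ctrl}(R)$ in polynomial time.

Suppose that the width is infinite, and let $H$ and $\ell\ge2$ be given. Put $m=\binom{\ell}{2}$. An $m$-fold conflict exists, and exhaustive search finds one in a time that depends only on $\ell$. Encode lists of $\ell$ vertices as binary words. For each pair of positions, an automaton of polynomial size checks that the two listed vertices are adjacent. Lemma 5 produces, in time $f(\ell)|H|^{O(1)}$, a plant that is unsolvable iff $H$ has a clique of size $\ell$. A polynomial algorithm for $\mathrm{Ctrl}(R)$ would therefore give $\mathrm{FPT}=\mathrm{W}[1]$. ∎

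The specifications from Section 1, with idle self-loops added, show that finite widths can be arbitrarily large and that infinite width occurs.

**Example 1.** Consider $R_m$ with $m\ge3$. For $1\le j\le m$, let $x_j\xrightarrow{u}x_j'$, where $x_j'$ has a $c_i$-transition to a deadlocked state for each $i\ne j$. The set $\Gamma$ of options enabled after $u$ must satisfy $|\Gamma\setminus\{c_j\}|=1$ for all $j$, which is impossible. If $x_j$ is omitted, $\Gamma=\{c_j\}$ works. Hence the pairs $(x_j,z_0)$ form a conflict, and the width is at least $m$.

Every core is contained in $\{z_0\}$, $\{z_1,\dots,z_m\}$ or $\{z_\bot\}$. In the last two cases, answers are forced. Infeasibility is then caused by at most two pairs: one that forces some $c_i$ to be enabled, and one that fails. At $z_0$, the only choice occurs on $u$, after some idle word. Once $\Gamma$ is fixed, each plant successor has at most one possible partner. So in an infeasible set, each of the $2^m$ choices of $\Gamma$ is refuted by at most two pairs. Thus $\eta\le2^{m+1}$, and the width is finite.

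**Example 2.** Consider $R_\infty$ and $m\ge2$. Let $x_j\xrightarrow{u}x_j'$ for $1\le j\le m$. Give $x_1'$ a $v$-transition and $x_m'$ a $u$-transition, both to a deadlocked state. For $l<m$, give each of $x_l'$ and $x_{l+1}'$ a path labeled $0^l1uc$.

The state $x_1'$ must be paired with $z_1$, and $x_m'$ with $z_2$. However, $x_l'$ cannot be paired with $z_1$ while $x_{l+1}'$ is paired with $z_2$, since $c$ would have to be both enabled and disabled after $0^l1u$. If $x_j$ is omitted, pair the earlier states with $z_1$ and the later ones with $z_2$, and enable $c$ after $0^l1u$ iff $l<j$.

So the pairs $(x_j,z_0)$ form a conflict of size $m$, which is constructible in polynomial time. Intersection emptiness for finite automata is PSPACE-complete [11]. By Lemma 5, $\mathrm{Ctrl}(R_\infty)$ is PSPACE-hard.

In general, the proof of Theorem 1 gives no polynomial bound on the plant that carries an $m$-fold conflict. The next lemma gives one when all non-idle events are required.

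**Lemma 8.** Suppose that every non-idle event is required and $\eta=\infty$. Then an $m$-fold conflict can be computed in time polynomial in $m$.

*Proof.* Call a state *safe* if it is good and has the same type as all its idle successors. Say that $y$ *protects* $x$ if all states reachable from $(y,x)$ are safe. Then

$$(y,x)\sqsubseteq z\quad\text{iff}\quad(y,x)\approx_Nz\text{ and $y$ protects }x. \tag{2}$$

Necessity holds because $\sqsubseteq$ implies $\approx$ and idle events fix the specification state. For sufficiency, $\approx_N$ is a cc-simulation on the reachable states, by safety and the argument of Observation 2.

Let $\cong_j$ be $j$-step bisimilarity over all events, and call the finitely many classes of $\cong_{N+1}$ *shapes*. The successors of a shape are determined up to $\cong_N$. The type and safety of $(y,x)$ depend only on the shapes $\beta$ of $y$ and $\alpha$ of $x$, so we attribute them to $(\beta,\alpha)$. A *supervisor shape* is one that enables all uncontrollable events.

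For sets of shapes, write $P\xrightarrow{\sigma}P'$ if, up to $\cong_N$, the members of $P'$ are exactly the $\sigma$-successors of members of $P$. A *profile* is a tuple $\kappa=((P_i,Q_i))_{i\le m}$ of pairs of sets of shapes such that:

- each $Q_j$ consists of supervisor shapes;
- $(\beta,\alpha)$ is safe whenever $\beta\in Q_j$, $\alpha\in P_i$ and $i\ne j$.

Transitions between profiles are defined componentwise. The *live* profiles form the largest set in which each member has a $\sigma$-successor for every $\sigma$.

*Nodes* are pairs $(\kappa,F)$, with $F$ a set of shapes, generated by two rules.

(i) If $\kappa$ is live and $F$ is the set of all shapes, then $(\kappa,F)$ is a node.

(ii) Suppose that $\kappa\xrightarrow{\sigma}\kappa_\sigma$ and $(\kappa_\sigma,F_\sigma)$ is a node, for every $\sigma$. Let $F$ consist of the supervisor shapes that are safe with all members of $\bigcup_iP_i$ and whose $\sigma$-successors lie in $F_\sigma$ up to $\cong_N$, for every $\sigma$. Then $(\kappa,F)$ is a node.

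Given a core $A$ and relations $\Omega_i\subseteq P_i\times A$ with domain $P_i$, say that $\beta$ *fits* $i$ if $(\beta,\alpha)\approx_Nz$ for all $(\alpha,z)\in\Omega_i$. A node is *accepting* if such relations can be chosen so that each $Q_j$ contains a shape that fits all $i\ne j$, while no shape in $F$ fits all $i$.

*An accepting node exists.* Take an $m$-fold conflict, and let $y_j$ realize $\bigcup_{i\ne j}W_i$. Let $P_i(w)$ and $Q_i(w)$ be the sets of shapes reachable by $w$ from the plant states of $W_i$ and from $y_i$, respectively. By (2), they form live profiles $\kappa(w)$. Obtain $\Omega_i$ from $W_i$ by replacing plant states with their shapes.

Starting from (i) and iterating (ii) gives nodes $(\kappa(w),F_t(w))$, where $F_t(w)$ decreases with $t$. The limit $F(w)$ depends only on the set of plant states reachable by $w$, and it satisfies the equation in (ii).

Identify words that reach the same set of plant states. Form a supervisor with states $[w,\beta]$ for $\beta\in F(w)$, where $[w,\beta]\xrightarrow{\sigma}[w\sigma,\beta']$ iff $\beta'$ is a $\sigma$-successor of $\beta$ up to $\cong_N$. Induction on the approximants shows that $[w,\beta]$ has shape $\beta$. Hence it protects all plant states reachable by $w$. Since $\bigcup_iW_i$ is infeasible, (2) shows that no member of $F(\varepsilon)$ fits all $i$. So $(\kappa(\varepsilon),F_t(\varepsilon))$ is accepting for large $t$.

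*An accepting node gives an $m$-fold conflict.* For each node $\nu$, fix a derivation of least height, and let $\nu_\sigma$ be its premises. For a node given by (i), choose successors $\nu_\sigma$ that are also given by (i).

Take plant states $[\nu,i,\alpha]$ for $\alpha\in P_i$. Put $[\nu,i,\alpha]\xrightarrow{\sigma}[\nu_\sigma,i,\alpha']$ iff $\alpha'$ is a $\sigma$-successor of $\alpha$ up to $\cong_N$. Construct a supervisor from the sets $Q_j$ in the same way. Again every state has its indicated shape. Therefore the supervisor state $[\nu,j,\beta]$ protects $[\nu,i,\alpha]$ whenever $i\ne j$.

Every plant state at $\nu_\sigma$ is a $\sigma$-successor of one at $\nu$. By induction on the derivation, any supervisor state that protects all plant states at $\nu=(\kappa,F)$ has its shape in $F$. For accepting $\nu$, equation (2) now shows that the sets

$$W_i=\{([\nu,i,\alpha],z):(\alpha,z)\in\Omega_i\}$$

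form an $m$-fold conflict.

*Complexity.* All these notions are invariant under permutations of the indices $1,\dots,m$. Up to permutation, an $m$-tuple over a fixed finite set is determined by its multiplicities. So there are polynomially many orbits of nodes, of profile transitions, and of nodes together with relations $\Omega_i$. The live profiles, the nodes and an accepting node can thus be computed on orbits in polynomial time.

In the last construction, keep one node per orbit, and let each transition rename the index by a permutation that depends only on $\nu$ and $\sigma$. Distinct indices remain distinct, so the argument is unchanged, and the plant has polynomial size. ∎

**Theorem 2.** Let $R$ be a local specification in which every non-idle event is required. Then $\mathrm{Ctrl}(R)$ is decidable in polynomial time if $R$ has finite width, and is PSPACE-hard otherwise.

*Proof.* Combine Theorem 1, Lemmas 5 and 8, and the PSPACE-completeness of intersection emptiness [11]. ∎

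## 5 Synthesis of Supervisors

This section shows that finite width also makes control efficient, and then determines how many states supervisors need. The first lemma turns the feasibility test into a method for finding answers.

**Lemma 9.** Let $R$ have finite width. Given a core $A$, a feasible set $V\subseteq X\times A$ and a $\sigma$-challenge of $V$, one can compute in polynomial time an index $i\in I$ and a feasible set $V'\subseteq X\times A_i$ such that $V'\circ f_i$ answers the challenge.

*Proof.* By Theorem 1 and Lemma 7, feasibility is decidable in polynomial time for sets whose second components lie in a core.

Split $V$ into at most $N+1$ nonempty blocks, each with a constant second component $z_l$. The challenged pair, if there is one, forms a block by itself. For each block, maintain a partition of the $\sigma$-successors of its plant states, initially into singletons.

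For each block $l$, add a state $p_l$ whose $\sigma$-successors are new states $q_D$, one for each class $D$ of its partition. On other events, $p_l$ imitates $z_l$. The $0$-successors of $q_D$ are the members of $D$, and on other events $q_D$ imitates one member of $D$.

By Lemma 1(3), a set of pairs $(q_D,z)$ is feasible iff the union of the corresponding sets $D\times\{z\}$ is feasible. In particular, the set $P$ of all pairs $(p_l,z_l)$ is feasible initially. Repeatedly merge two classes of one block, as long as some such merger keeps $P$ feasible. This takes polynomial time.

The set $P$ has at most $L=N(N+1)+1$ $\sigma$-challenges. Fix a feasible answer to each. If a block has more than $2^{NL}$ classes, two of them have the same partners in every one of these answers, and they can be merged. So only boundedly many classes remain at the end.

Consequently, the challenge $*$ and the challenges at the distinguished pair have feasible answers that are unions of sets $D\times\{z\}$. By Lemma 3, composing a suitable one with $d_i$ gives the required $V'$, which is again such a union. There are boundedly many candidates, and each can be tested. ∎

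**Theorem 3.** Let $R$ be a local specification of finite width. Every solvable plant has a solution whose states have $O(|X|)$ bits and whose successors can be listed in polynomial time.

*Proof.* The states are triples $(A,V,g)$, where $A$ is a core and $V\subseteq X\times A$ and $g\subseteq A\times Z$ are feasible. Such a state carries the set $V\circ g$. The initial state is $(\{z_0\},X_0\times\{z_0\},id_{\{z_0\}})$.

By Observation 1, each $\sigma$-challenge of $V\circ g$ is answered by $W'\circ g'$, where $g'$ is a feasible answer to a challenge of $g$, and $W'$ is any answer to the resulting challenge of $V$. The relation $g'$ is read from a fixed table, and Lemma 9 computes $W'=V'\circ f_i$. For this challenge, add the transition

$$(A,V,g)\xrightarrow{\sigma}(A_i,V',f_i\circ g').$$

By Lemma 1(2), the resulting supervisor is a solution. ∎

This supervisor may still have exponentially many states. Whether that is necessary can be read off from the cores.

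**Definition 8.** The specification $R$ is *coherent* if, within each core, all states enable the same events of $\Sigma_r\setminus\Sigma_{uc}$.

**Theorem 4.** Coherence of a local specification $R$ is decidable.

(1) If $R$ is coherent, then it has finite width, and one supervisor with at most $2^{N+N^2}$ states is a solution for every solvable plant.

(2) If $R$ is not coherent, then for every $n$ there is a solvable plant with $O(n)$ states all of whose solutions have $\Omega(2^n)$ states.

*Proof.* Decidability holds because the cores are computable.

(1) Take as states the pairs $(A,g)$, where $A$ is a core and $g\subseteq A\times Z$ is feasible. The initial state is $(\{z_0\},id_{\{z_0\}})$. Put

$$(A,g)\xrightarrow{\sigma}(A_i,f_i\circ g')$$

for every $\sigma$-challenge $i$ of $id_A$ and every feasible $g'$ that matches all $\sigma$-moves of $g$. This automaton does not depend on the plant.

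Given a plant, let $V_A$ be the set of pairs $(x,z)\in X\times A$ such that $\{(x,z)\}$ is feasible, and define $V_Z$ likewise. Suppose that $id_A$ has a $\sigma$-challenge. By coherence, so does every singleton subset of $V_A$. Hence $V_Z$ matches all $\sigma$-moves of $V_A$ and answers all its $\sigma$-challenges.

By Lemma 1(5), $V_Z\circ d_i\subseteq V_{A_i}$, and so $V_Z\circ e_i\subseteq V_{A_i}\circ f_i$. By Lemma 3(2), every set $V_{A_i}\circ f_i$ matches all $\sigma$-moves of $V_A$, and each $\sigma$-challenge of $V_A$ is answered by one of these sets. Observation 1 and Lemma 1(2) now show that $(A,g)$ realizes $V_A\circ g$.

If the plant is solvable, then $X_0\times\{z_0\}\subseteq V_{\{z_0\}}$, so this supervisor is a solution. Moreover, $(A,id_A)$ realizes $V_A$. Thus $\eta=1$, and the width is finite by Theorem 1.

(2) Let a core contain states $z_1$ and $z_2$ such that some $c\in\Sigma_r\setminus\Sigma_{uc}$ is enabled at $z_1$ but not at $z_2$. Let $x_1$ be the copy of $z_1$. Let $x_2$ have a $c$-transition and imitate $z_2$ on all other events. Each pair $(x_i,z_i)$ is feasible on its own. The first needs $c$ enabled and the second needs it disabled, so together they form a conflict.

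Apply the construction of Lemma 5 with automata of $n+1$ states for the languages "the $n$-th letter from the end is $0$" and "the $n$-th letter from the end is $1$". These languages are disjoint, so $G[U_\varepsilon]$ is solvable, and it has $O(n)$ states.

Let $y$ realize $U_\varepsilon$. For each binary word $w=a_1\cdots a_n$, choose a $0a_1\cdots0a_n$-successor $y_w$ of $y$. For distinct words $w,w'$, some common suffix puts one in the first language and the other in the second. If $y_w=y_{w'}$, a single later supervisor state would realize both pairs of the conflict. Hence the $2^n$ states $y_w$ are distinct. By Lemma 4(2), every solution has at least $2^n/C$ states. ∎

## 6 Relations to Other Problems

We first compare the results with known control problems. If $\Sigma_r=\emptyset$, the solvability condition of [12] says that the width is $1$. More generally, a local specification is coherent whenever all required events are uncontrollable. It is also coherent whenever it is deterministic, because its cores then have at most one state. This agrees with the tractability of bisimilarity control for deterministic specifications [14].

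The specifications $R_m$ with $m\ge3$ lie outside these cases. They have conflicts of size $m$, so they are not coherent. Their supervisors need exponentially many states in the worst case, yet they can be run in polynomial time per event.

Theorems 1 and 4 thus divide the local specifications into three nonempty classes.

| Specification | Solvability | Worst-case supervisor states |
|---|---|---|
| coherent | polynomial | $O(1)$ |
| finite width, not coherent | polynomial | $2^{\Theta(\lvert X\rvert)}$ |
| infinite width | not polynomial unless $\mathrm{FPT}=\mathrm{W}[1]$ | $2^{\Theta(\lvert X\rvert)}$ |

Several ideas come from constraint satisfaction. The $k$-ary simulations adapt existential pebble games [10] and bounded width [6]. They differ from the pebble simulations of [4], which give the additional pebbles to the simulating side. Lemma 4 plays the role of adding constants to a core [1]. Characterizing polynomial time under the assumption $\mathrm{FPT}\ne\mathrm{W}[1]$ follows the pattern of [7, 8].

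Cuvelier and Morvan [2] prove that the existence of a homomorphism from an automatic structure to a fixed finite target is decidable exactly when the target has finite duality. There, as here, automata describe the constraints succinctly, and bounded obstructions mark the easy cases. Their target has a fixed finite signature. In the control problem, constraints of unbounded arity arise recursively from the transitions of the plant, and required events add backward obligations. Lemmas 3, 4, 6 and 7 deal with these two features.

## 7 Conclusion

For a fixed local specification, this paper has shown that a simulation of bounded arity characterizes solvability exactly when conflicts have bounded size. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no other local specification admits a polynomial algorithm. When all non-idle events are required, every remaining case is PSPACE-hard. Finite width also gives supervisors that run in polynomial time per event, and a decidable condition separates constant from exponential supervisor size.

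It remains open whether finite width is decidable, and whether infinite width always implies PSPACE-hardness. The proofs use both the idle events and the single initial state, so they give no classification without these assumptions. The supervisors of Section 5 need not be maximally permissive, and the cost of that further requirement is left for future work.
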